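\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{GANs with Suboptimal Discriminators: A Short Proof by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated GAN trains one generator against several private discriminators, none of which can be expected to be exact. Zhang, Qu, Chang, Liu, Metaxas and Chen showed that if the odds of a discriminator have relative error at most $\delta\le 1/8$, then the minimizer $q^*$ of the generator loss and the target density $p$ satisfy $|q^*/p-1|\le16\delta$. We give a short proof, based on the observation that clipping $q/p$ to a suitable interval of length $\delta^2$ lowers the loss. It uses one derivative, the inequality $\log u\le u-1$, and the intermediate value theorem. It also gives more: $|q^*/p-1|\le\delta^2$ for every $\delta<1$, with one discriminator or many. The quadratic order is optimal, which corrects an earlier claim that the linear order is tight.
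\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) fits a generator to data by training it against a discriminator. When the discriminator is optimal, the generator loss is minimized exactly at the data distribution \cite{gan}. In federated learning the data are divided among sites, and each site trains a discriminator on its own share. The Universal Aggregation GAN (UA-GAN) of Zhang et al.\ \cite{ua} combines these discriminators by averaging their odds.

The main theoretical question is what happens when the discriminators are inexact. Theorem 2 of \cite{ua} answers it: a relative error $\delta\le1/8$ in the odds causes a relative error of at most $16\delta$ in the learned density. The correctness of UA-GAN follows from the case $\delta=0$, and the federated error bound is a corollary. The difficulty is that the conclusion is pointwise. A large error on a set of small mass barely changes the loss, so an estimate of the value of the loss is not enough.

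In this paper we prove the theorem by writing down a competitor. Given any generator, we clip its density ratio to a short interval, placed so that the total mass stays equal to one. The loss strictly decreases unless the generator is unchanged. Hence the ratio of a minimizer already lies in that interval.

Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the suboptimality bound. It consists of one calculus lemma and the clipping step, both in Appendix \ref{app:main}.
\item The same proof improves $16\delta$ to $\delta^2$ and allows every $\delta<1$. The guarantees for UA-GAN follow.
\item We show that the order $\delta^2$ is attained, and that the linear lower bound in \cite[Theorem 3]{ua} does not hold.
\end{itemize}

\section{Related Work}

\textbf{Federated GANs} with a central generator and local discriminators were studied in \cite{md,yonetani} before UA-GAN. The work closest to ours is \cite{ua}, from which we take the aggregation rule, the perturbation model and the reduction to a single discriminator. Its proof of the pointwise bound is the only earlier one we know. That proof establishes convexity of the loss and writes a Lagrange stationarity equation. It integrates the equation once to express the multiplier and again to estimate it, and then passes the errors through a lemma on logarithms and odds. We use the same first derivative, and the linear term in our Lemma \ref{lem:shape} corresponds to the multiplier. Our proof of the bound needs no convexity, no stationarity equation and no propagation of errors.

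\textbf{Inexact discriminators} are known to have a second-order effect on the value of the loss. Biau et al.\ \cite[Theorem 3.1]{biau} bound the excess Jensen--Shannon divergence by $O(\varepsilon^2)$ when the optimal discriminators stay away from $0$ and $1$ and can be approximated uniformly within $\varepsilon$. Shannon \cite{shannon} notes that the variational objective and the divergence have the same generator gradient at the optimal discriminator. These results make a quadratic rate natural, but they do not bound the density ratio pointwise.

\textbf{Clipping} is an old device. Comparing a minimizer with its truncation is a standard way to prove maximum principles in the calculus of variations. Clipped likelihood ratios appear in Huber's robust tests \cite{huber}, and densities clipped subject to unit mass appear in private sampling \cite{park}. What we add is the interval of Lemma \ref{lem:shape}, which works for all admissible perturbations at once.

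\section{Method}

We first set up the problem and describe the clipping operation. We then state the results, which are proved in Appendix \ref{app}.

\paragraph{Notations and problem formulation.}
Densities are taken with respect to an arbitrary $\sigma$-finite measure, so discrete distributions are included. Densities that agree almost everywhere are identified, and a bound stated for all $x$ refers to a suitable representative. The target density is $p$. The generator density $q$ ranges over all probability densities, and may put mass where $p=0$. We use the convention $0\log0=0$.

\begin{definition}[odds value]
For $\phi\in[0,1]$, write $\Phi(\phi)=\phi/(1-\phi)$, with $\Phi(1)=\infty$.
\end{definition}

The optimal discriminator against $q$ is $p/(p+q)$, whose odds are $p/q$ \cite{gan}. Following \cite{ua}, we multiply these odds by a fixed measurable function $\xi(x)$ with $|\xi(x)-1|\le\delta<1$. The perturbed discriminator is then $\widetilde D_q=p\xi/(p\xi+q)$, taken to be $0$ where $p=0$. Writing $r=q/p$ on $\{p>0\}$, the generator loss is
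\begin{equation}\label{eq:loss}
L(q)=\E_p[\log\widetilde D_q]+\E_q[\log(1-\widetilde D_q)]
=\E_p\left[\log\frac{\xi}{\xi+r}+r\log\frac{r}{\xi+r}\right].
\end{equation}
The last integrand lies between $-r/\xi-\xi$ and $0$, so $L(q)$ is finite for every $q$.

\paragraph{Universal Aggregation.}
In the federated problem, $p=\sum_{j=1}^K\pi_jp_j$ is a mixture of local densities. Site $j$ has a discriminator $\widetilde D_j$ with odds $\xi_jp_j/q$, which is optimal when $\xi_j\equiv1$. UA-GAN trains the generator against the discriminator defined by
\begin{equation}\label{eq:agg}
\Phi(\widetilde D_{ua})=\sum_{j=1}^K\pi_j\Phi(\widetilde D_j)=\frac{p\,\xi}{q},
\qquad\text{where}\quad
\xi=\sum_{j=1}^K\frac{\pi_jp_j}{p}\,\xi_j\quad\text{on }\{p>0\}.
\end{equation}
We set $\xi=1$ elsewhere. The UA-GAN loss is therefore \eqref{eq:loss} with this $\xi$.

\paragraph{Clipping.}
For $t>0$, the ratio clipped to $[t,t+\delta^2]$ is
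\begin{equation}\label{eq:clip}
r_t(x)=\min\bigl\{\max\{r(x),t\},\;t+\delta^2\bigr\}.
\end{equation}

\paragraph{Intuition.}
Since $q$ has total mass one, adding a multiple of $\int q$ to the loss does not change its minimizers. We can choose the multiple so that, when $\xi=1$, the integrand decreases up to $r=t$ and increases afterwards. Perturbing $\xi$ moves this turning point to the right by at most $\delta^2$. Moving $r(x)$ to the nearest point of $[t,t+\delta^2]$ therefore helps at every $x$, whatever the value of $\xi(x)$. The parameter $t$ remains free, and we use it to preserve the mass.

\subsection{Theoretical Analysis}

\subsubsection*{Correctness of UA-GAN}

We begin with the exact case, which is Theorem 1 of \cite{ua}.

\begin{thm}[Correctness]\label{thm:correct}
If every local discriminator is optimal, then $p$ is the unique minimizer of the UA-GAN loss.
\end{thm}

\subsubsection*{Analysis of the Suboptimal Setting}

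The next statement is the main result.

\begin{thm}[Suboptimality Bound for a Single Discriminator]\label{thm:main}
Let $|\xi(x)-1|\le\delta<1$ for all $x$, and let $q^*$ minimize \eqref{eq:loss}. Then there is $t\in[1-\delta^2,1]$ with
\[
t\,p\;\le\;q^*\;\le\;(t+\delta^2)\,p .
\]
In particular, $q^*$ vanishes where $p$ does, and $|q^*(x)/p(x)-1|\le\delta^2$ for all $x$ with $p(x)>0$.
\end{thm}

Since $\delta^2\le16\delta$, this contains Theorem 2 of \cite{ua}. Both statements concern a given minimizer. For completeness, Proposition \ref{prop:exist} shows that there is exactly one. We next determine how far the bound can be improved.

\begin{thm}[Tightness of the Quadratic Order]\label{thm:tight}
Let $0<\delta\le1/8$.
\begin{enumerate}
\item[(a)] If $p$ is uniform on two points, at which $\xi$ equals $1$ and $1+\delta$, then $|q^*/p-1|\ge\delta^2/10$ at both points.
\item[(b)] For any $p$, if $\xi$ is a constant in $[1-\delta,1+\delta]$, then $q^*=p$.
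\end{enumerate}
\end{thm}

Theorem 3 of \cite{ua} asserts that $|\xi-1|\ge\gamma$, with $\gamma\le1/8$, forces $|q^*/p-1|\ge\gamma/16$. By part (b), $\xi\equiv1+\gamma$ is a counterexample. By Theorem \ref{thm:main}, so is every $\xi$ with $|\xi-1|\equiv\gamma\in(0,1/16)$.

The upper bound passes to the federated setting with the same constant.

\begin{cor}[Suboptimality Bound for UA-GAN]\label{cor}
If $|\xi_j(x)-1|\le\delta<1$ for all $j$ and $x$, then the minimizer of the UA-GAN loss satisfies $|q^*-p|\le\delta^2p$. Its total variation distance from $p$ is at most $\delta^2/2$.
\end{cor}

\begin{remark}[Scope of the model]
In \eqref{eq:loss} the discriminator follows $q$ while $\xi$ stays fixed. This is the objective analyzed in \cite{ua}, where the fixed product $p\xi$ is called $h$. The quadratic rate is not a claim about alternating training, in which the discriminator is frozen during each generator step. There the density $q=p\xi/\E_p[\xi]$ is a best response to its own discriminator, which is constant on $\{p>0\}$, and its error can be of order $\delta$.
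\end{remark}

\section{Conclusion and Future Work}

The pointwise guarantee for a GAN with perturbed odds follows from comparing a generator with its clipped version, and the comparison gives the optimal order $\delta^2$. Like the original theorem, it lets the generator range over all densities. It would be interesting to know what remains true for generator families that are only approximately closed under clipping.

\appendix
\section{Proofs of Theorems in Section 3}\label{app}

\subsection{Analysis of the Optimal Discriminator}

\begin{proof}[Proof of Theorem \ref{thm:correct}]
By \eqref{eq:agg} we have $\xi\equiv1$, so this is the classical case of \cite{gan}. The inequality $\log u\ge1-1/u$ gives $a\log(a/m)\ge a-m$ for $a\ge0$ and $m>0$, with equality only if $a=m$. Taking $m=(p+q)/2$,
\[
L(q)+\log4=\int_{\{m>0\}}\Bigl(p\log\frac pm+q\log\frac qm\Bigr)\ge\int(p+q-2m)=0,
\]
with equality exactly when $q=p$.
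\end{proof}

\subsection{Analysis of the Suboptimal Discriminator}\label{app:main}

This subsection contains the whole proof of the main theorem. It uses only the definitions \eqref{eq:loss} and \eqref{eq:clip}.

\begin{lemma}\label{lem:shape}
Let $t>0$, and let $\xi$ be a number with $|\xi-1|\le\delta<1$. The function
\[
F_{t,\xi}(r)=\log\frac{\xi}{\xi+r}+r\log\frac{r}{\xi+r}+r\log\frac{1+t}{t}
\]
is strictly decreasing on $[0,t]$ and strictly increasing on $[t+\delta^2,\infty)$.
\end{lemma}

\begin{proof}
The function is continuous on $[0,\infty)$. For $r>0$, put $s=\frac{1+r}{\xi+r}$ and $v=\frac{r(1+t)}{t(1+r)}$. Then
\begin{equation}\label{eq:der}
F_{t,\xi}'(r)=\frac{\xi-1}{\xi+r}+\log\frac{r(1+t)}{t(\xi+r)}=(1-s+\log s)+\log v .
\end{equation}
If $r<t$, then $v<1$. As $\log s\le s-1$, the derivative is negative.

If $r>t+\delta^2$, apply $\log u\ge1-1/u$ to both $s$ and $v$:
\[
F_{t,\xi}'(r)\ge\Bigl(1-\frac1v\Bigr)-\frac{(s-1)^2}{s}
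=\frac{r-t}{r(1+t)}-\frac{(\xi-1)^2}{(\xi+r)(1+r)} .
\]
This is positive, because $r-t>\delta^2\ge(\xi-1)^2$ and $r(1+t)<(\xi+r)(1+r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=q^*/p$ on $\{p>0\}$, and let $r_t$ be the clipped ratio \eqref{eq:clip}. The map $t\mapsto\E_p[r_t]$ is $1$-Lipschitz. It is at most $1$ at $t=1-\delta^2$ and at least $1$ at $t=1$. So we can fix $t\in[1-\delta^2,1]$ for which $\bar q=p\,r_t$, extended by zero on $\{p=0\}$, is a probability density.

Put $c=\log\frac{1+t}{t}>0$. Adding $c=c\int q$ to \eqref{eq:loss} gives, for every density $q$,
\begin{equation}\label{eq:tilt}
L(q)+c=\E_p\bigl[F_{t,\xi}(q/p)\bigr]+c\int_{\{p=0\}}q .
\end{equation}
Since $q^*$ is a minimizer,
\[
0\ge L(q^*)-L(\bar q)=\E_p\bigl[F_{t,\xi}(r)-F_{t,\xi}(r_t)\bigr]+c\int_{\{p=0\}}q^* .
\]
By Lemma \ref{lem:shape}, the expression in brackets is positive wherever $r\ne r_t$, and it is zero elsewhere. Both terms on the right are thus nonnegative, so both vanish. Hence $q^*=\bar q$ almost everywhere, and $tp\le\bar q\le(t+\delta^2)p$ holds at every point by construction.
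\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In \eqref{eq:agg}, $\xi(x)$ is a convex combination of the $\xi_j(x)$, so $|\xi-1|\le\delta$. Theorem \ref{thm:main} gives $|q^*-p|\le\delta^2p$, and therefore $\frac12\int|q^*-p|\le\delta^2/2$.
\end{proof}

\subsection{Existence and Tightness}

The results of this subsection are not needed for the upper bounds.

\begin{prop}\label{prop:exist}
Let $|\xi-1|\le\delta<1$. Each function $F_{t,\xi}$ of Lemma \ref{lem:shape} has a unique minimizer $\rho(t,\xi)$, which lies in $[t,t+\delta^2]$. The loss $L$ has a unique minimizer, and it has the form $q^*(x)=p(x)\rho(t,\xi(x))$ for some $t\in[1-\delta^2,1]$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:shape}, $F_{t,\xi}$ attains its minimum, and only in $[t,t+\delta^2]$. Differentiating \eqref{eq:der} gives
\[
F_{t,\xi}''(r)=\frac{r+\xi^2}{r(\xi+r)^2}>0 .
\]
So the minimizer is the unique zero of $F'_{t,\xi}$, and it is continuous in $(t,\xi)$ by the implicit function theorem. By bounded convergence, $\E_p[\rho(t,\xi)]$ is continuous in $t$. It is at most $1$ at $t=1-\delta^2$ and at least $1$ at $t=1$, so it equals $1$ for some $t$ in between. For this $t$, the density $p\,\rho(t,\xi)$ minimizes the first integrand in \eqref{eq:tilt} pointwise and makes the second term zero. Any other density makes at least one of the two terms strictly larger.
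\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
(a) Lemma \ref{lem:shape} with $\delta=0$ shows that $\rho(t,1)=t$. By Proposition \ref{prop:exist}, the two values of $q^*/p$ are therefore $t\in[1-\delta^2,1]$ and $r=\rho(t,1+\delta)$. They satisfy $t+r=2$, so $1\le r\le1+\delta^2$. At the second point \eqref{eq:der} vanishes and $0<s<1$. Hence
\[
\frac{r-t}{t(1+r)}=v-1\ge\log v=s-1-\log s\ge\frac{(1-s)^2}{2}=\frac{\delta^2}{2(1+\delta+r)^2}.
\]
For $\delta\le1/8$ this yields
\[
r-t\ge\frac{(1-\delta^2)\,\delta^2}{(2+\delta+\delta^2)^2}\ge\frac{\delta^2}{5},
\]
and so $r-1=1-t\ge\delta^2/10$.

(b) By Proposition \ref{prop:exist}, $q^*$ is a constant multiple of $p$. Both have mass one, so they are equal.
\end{proof}

\end{document}
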